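# COMPUTING THE $p$-RADIUS TO HIGH PRECISION: A DICHOTOMY FOR SUBDIVISION MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-radius is given by a Kronecker product formula when $p$ is an even integer, and when $p$ is an integer and the matrices are nonnegative. We show that every other finite exponent is hard when the dimension is unbounded and the accuracy is given in binary. For every fixed real $p\ge 1$ that is not an even integer, computing the $p$-radius of two rational matrices is #P-hard. For every fixed noninteger $p$, this holds even for nonnegative matrices. Both results hold for the matrices of univariate binary subdivision schemes with a positive symbol, whose joint spectral radius is computable in polynomial time. For integer $p$, the exponential time hypothesis implies that the exponent of the running time must grow linearly with $p$.

**Key words.** $p$-radius, joint spectral radius, #P-hardness, subdivision scheme, smoothness in $L_p$ spaces

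**AMS subject classifications.** 15A60, 68Q17, 42C40, 65D17

## 1. Introduction

Let $\mathcal M$ be a set of $m$ real square matrices, and let $\mathcal M^k$ be the list of their $m^k$ products of length $k$. For $1\le p<\infty$, the *$p$-radius* of $\mathcal M$ is

$$
\rho_p=\lim_{k\to\infty}\Big[m^{-k}\sum_{B\in\mathcal M^k}\|B\|^p\Big]^{1/(pk)}. \tag{1.1}
$$

Replacing the $L_p$-mean by a maximum gives the joint spectral radius $\rho_\infty$. The $p$-radius goes back to Wang [19] and Jia [6]. It is used to measure the smoothness of refinable functions in $L_p$.

An exact formula is available in two cases [12, 20]. If $p$ is an even integer, or if $p$ is an integer and the matrices are nonnegative (more generally, share a proper invariant cone), then

$$
\rho_p^{\,p}=\rho\Big(\frac1m\sum_{A\in\mathcal M}A^{\otimes p}\Big), \tag{1.2}
$$

where $\rho$ is the spectral radius. For fixed $p$, this takes time polynomial in the size of the matrices and in the number of digits required.

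For other exponents one uses approximations. Jungers and Protasov [7] obtained convergent two-sided bounds for nonnegative matrices by convex optimization. Morris gave two-sided bounds for arbitrary matrices [9], and a rapidly convergent method for positive and dominated ones [10]. None of these methods has the complexity of (1.2). It is natural to ask whether a better method could have it, say for $p=1$ or $p=3.5$.

The known lower bounds do not answer this question. Approximating $\rho_\infty$ is NP-hard [16], and Jungers and Protasov deduce the same for $\rho_p$ when $p$ is part of the input [7, Theorem 2.5]. Their reduction takes $p$ so large that $\rho_p$ is close to $\rho_\infty$, and so gives nothing for a fixed $p$. Moreover, it uses unstructured matrices, whereas the univariate applications in [7] involve two block Toeplitz matrices built from a single sequence. Two related results concern $p=1$ and unstructured matrices. Protasov [13] connected $\rho_1$ with the existence of a common invariant cone, which he proved undecidable. Kiefer [8] proved #P-hardness for the total variation distance between hidden Markov models. For the different problem of computing the $p$-norm of one matrix, hardness at fixed exponents is proved in [4].

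In this paper we show that, unless #P-hard problems can be solved in polynomial time, the exponents covered by (1.2) are the only tractable finite ones. This is true already for the block Toeplitz pairs. The joint spectral radius of our hard instances is easy to compute, so their difficulty is not inherited from $p=\infty$.

The idea is to perturb a B-spline scheme so that it generates, from constant data, a function $1+g$ with prescribed, exponentially large frequencies. The mean of $(1+g)^p$ counts additive relations between these frequencies. A relation with $n+1$ terms carries the factor $p(p-1)\cdots(p-n)$, which never vanishes for noninteger $p$. Encoding a hard problem in the mean of a product of cosines is an idea of Plaisted [11]. The main work here is to generate the frequencies with a mask of polynomial length, and to exclude the unwanted relations created by repeated dilation.

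## 2. Complexity of the $p$-radius for fixed $p$

A *mask* is a sequence $c=(c_j)_{|j|\le N}$, extended by zero. With $\mathbf e(x)=e^{2\pi ix}$, its *symbol*, *subdivision operator*, and *transition matrices* are

$$
\hat c(\xi)=\frac12\sum_jc_j\mathbf e(-j\xi),\qquad (S_cf)_t=\sum_jc_{t-2j}f_j,\qquad T_a=(c_{a-i+2j})_{-N\le i,j<N},
$$

where $a\in\{0,1\}$. Up to transposition and a shift of indices, $T_0,T_1$ are the matrices (5.1) of [7]. For a real mask we write $\rho_p(c)$ for their $p$-radius.

Let $\mathcal S$ be the class of rational masks with $c_{-j}=c_j$ and $\hat c(\xi)>0$ for all $\xi$. Let $\mathcal S_+\subset\mathcal S$ consist of those with $c_j>0$ for all $|j|\le N$.

The problem RADIUS$(p)$ takes a mask and a rational $\varepsilon>0$, and asks for $\rho_p(c)$ with relative error at most $\varepsilon$. As in [7, Theorem 2.5], all numbers, including $\varepsilon$, are written in binary. Hardness refers to deterministic polynomial time Turing reductions. We first recall the easy cases.

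**PROPOSITION 2.1** (see [12, 14, 20]). *RADIUS$(p)$ is solvable in polynomial time on $\mathcal S$ if $p$ is an even integer or $\infty$, and on $\mathcal S_+$ if $p$ is an integer or $\infty$.*

*Proof.* For finite $p$, use (1.2). For $p=\infty$ the argument is Rioul's [14]; see also [2]. The entries of the products of length $k$ are Fourier coefficients of the nonnegative function $2^k\hat c(\xi)\hat c(2\xi)\cdots\hat c(2^{k-1}\xi)$. The largest in modulus is therefore the constant coefficient $(T_0^k)_{00}$. Hence $\rho_\infty(c)=\rho(T_0)$. □

Our main result is the converse.

**THEOREM 2.2.** *Fix a real number $p\ge1$.*

- *If $p$ is not an integer, then RADIUS$(p)$ is #P-hard on $\mathcal S_+$.*
- *If $p$ is not an even integer, then RADIUS$(p)$ is #P-hard on $\mathcal S$.*

For integer $p$, formula (1.2) solves instances of size $\sigma$ in $\mathcal S_+$ in time $\sigma^{O(p)}$. The next theorem shows that this exponent has the right order. We use the exponential time hypothesis (ETH) in the following equivalent form [5]: for some $\delta>0$, satisfiability of 3-CNF formulas with $\ell$ clauses cannot be decided in time $O(2^{\delta\ell})$.

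**THEOREM 2.3.** *Under ETH there is $\alpha>0$ such that, for every sufficiently large integer $p$, RADIUS$(p)$ cannot be solved on $\mathcal S_+$ in time $O(\sigma^{\alpha p})$.*

Both theorems follow from one construction. A *cover instance of order $n$*, where $n>1$ and $n\equiv1\pmod{16}$, consists of a set $\Omega$ of size $ns$, with $s\ge2$, and a family $\mathcal F$ of distinct $s$-element subsets. Let $E$ be the number of partitions of $\Omega$ into members of $\mathcal F$. We treat two cases in parallel:

$$
\begin{aligned}
&\text{case I:}&&\text{the class }\mathcal S_+,&&\Theta=2(p-1)(p-2)\cdots(p-n),\\
&\text{case II:}&&\text{the class }\mathcal S,&&\Theta=\tfrac p2\big(\tfrac p2-1\big)\cdots\big(\tfrac p2-n+1\big).
\end{aligned}
$$

**THEOREM 2.4.** *There is a polynomial $q_0$ with the following property. In either case, given a cover instance and an integer $q\ge q_0(|\Omega|+|\mathcal F|)$, one can construct in time $q^{O(1)}$ two masks $c',c''$ of the indicated class such that*

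$$
\Big|\,2^{q^7+nq^5}\big(\rho_p(c')-\rho_p(c'')\big)-\Theta E\,\Big|\le2^{-q}\qquad\text{for all }p\in[1,q]. \tag{2.1}
$$

We prove this in sections 3 and 4. To deduce the other two theorems we need a routine reduction.

**LEMMA 2.5.** *Given a 3-CNF formula with $\ell$ clauses and $n>1$ with $n\equiv1\pmod{16}$, one can construct a cover instance of order $n$ for which $E$ is the number of satisfying assignments. The time is polynomial in $n\ell\,2^{\ell/n}$.*

*Proof.* Split the clauses into $n$ blocks of size at most $\lceil\ell/n\rceil$. Let group $i$ be the union of blocks $i$ and $i+1$, cyclically. Every variable of the formula then occurs in at least two groups.

For each variable $x$ and each pair of groups $i<j$ containing it, create elements $(x,i,j,0)$ and $(x,i,j,1)$. Associate a set with each satisfying assignment of a group, as follows. If $x$ has value $b$, then a set of group $i$ contains $(x,i,j,b)$, and a set of group $j$ contains $(x,i,j,1-b)$. Finally, give each group at least two private elements, contained in all its sets, so that all sets have the same size $s$.

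The sets are distinct, and $|\Omega|=ns$. A partition uses exactly one set from each group, and such a choice is a partition precisely when the assignments agree. □

*Proof of Theorem 2.2.* Counting the satisfying assignments of a 3-CNF formula is #P-complete [17]. Apply Lemma 2.5 with the least admissible $n\ge\ell$. Under the assumption on $p$, the number $|\Theta|$ is bounded below by a positive constant independent of $n$.

By (2.1), two calls to RADIUS$(p)$ give $\Theta E+O(2^{-q})$. Two more calls, for the instance consisting of $n$ disjoint pairs, give $\Theta+O(2^{-q})$. Since $E\le2^{3\ell}$, rounding the quotient gives $E$ when $q$ is a sufficiently large polynomial in $\ell$. The reduction does not use the digits of $p$. □

*Proof of Theorem 2.3.* Let $p\ge18$, and take the largest admissible $n\le p-1$. Then $n\ge p/2$, and $\Theta\ge2$ in case I. Lemma 2.5 and Theorem 2.4 reduce satisfiability to two instances of RADIUS$(p)$. For fixed $p$, their size and the time to construct them are at most $2^{C\ell/p}\ell^{O(1)}$, with $C$ absolute. An algorithm with exponent $\alpha p$ would decide satisfiability in time $2^{C(\alpha+1/p)\ell}$, up to a polynomial factor. This contradicts ETH when $\alpha$ is small and $p$ is large. □

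## 3. Masks close to a B-spline

In this section we approximate the $p$-radius, with exponentially small error, by a ratio of two integrals.

Let $N\ge2$, and let $b_j=2\cdot4^{-N}\binom{2N}{N+j}$. This mask has the symbol $\beta(\xi)=\cos^{2N}\pi\xi$. Its refinable function is the B-spline $\varphi$ supported on $[-N,N]$, with Fourier transform $\hat\varphi(\xi)=(\sin\pi\xi/\pi\xi)^{2N}$.

For a complex mask $c$, define the sequences $F_0=\mathbf 1$ and $F_{k+1}=S_c\overline{F_k}$. Put

$$
G_k(x)=\sum_jF_k(j)\,\varphi(2^kx-j),\qquad Z_k=\int_0^1|G_k(x)|^p\,dx .
$$

Complex masks and the conjugation are needed only in case II. For the sequences $\mathbf e_\xi=(\mathbf e(j\xi))_j$ we have

$$
S_c\mathbf e_\xi=\sum_{2\zeta\equiv\xi\ (\mathrm{mod}\ 1)}\hat c(\zeta)\,\mathbf e_\zeta . \tag{3.1}
$$

We write $\omega=\mathbf e(1/3)$.

**PROPOSITION 3.1.** *There is an absolute constant $C$ with the following property. Let $p\ge1$, and let $\|c-b\|_1$ and $\eta>0$ be at most $1/(CpN)$. Let $\tilde c$ be a real mask on $[-N,N]$. Suppose that one of the following holds, with $\|\Delta\|_1\le\eta$:*

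- *(I) $c$ is real and $\tilde c=c+\Delta$;*
- *(II) $\tilde c_j=2\operatorname{Re}(\omega^jc_j)+\Delta_j$, and $|\hat c(\xi)\hat c(2\xi+\frac13)|\le\eta/N$ for all $\xi$.*

*Then, for every $k$,*

$$
\big|\rho_p(\tilde c)^p-Z_{k+1}/Z_k\big|\le(2/3)^k+CpN\eta .
$$

The proof constructs a function that behaves like an extremal norm on a narrow cone. Its second step is a quantitative form of the Ruelle–Perron–Frobenius argument [15].

*Proof.* We use the maximum norm and the seminorm $\delta(x)=\max_j|x_{j+1}-x_j|$. The windows $[f]_t=(f_{t-j})_{-N\le j<N}$ of a sequence satisfy

$$
[S_cf]_{2t+a}=T_a[f]_t. \tag{3.2}
$$

*Step 1: an invariant cone.* Put $r=10^{-3}/(pN)$ and

$$
\mathcal C=\{x\in\mathbb C^{2N}\setminus\{0\}:\ \delta(x)\le r|x_0|\},\qquad Y=\{y\in\mathcal C:\ y_0=1\}.
$$

Give $Y$ the metric $\delta(y-y')$. Its diameter is at most $2r$, and $\|y-y'\|\le N\delta(y-y')$ on $Y$.

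The transition matrices of $b$ are row-stochastic. They also contract $\delta$ by the factor $1/2$, because the difference scheme of $b$ has nonnegative coefficients whose even and odd sums are $1/2$.

Let $L_ax=T_a\bar x$, where $T_a$ is formed from $c$. We may assume $\|c-b\|_1\le r/100$. For $y,y'\in Y$ and $z=y-y'$, we get

$$
|(L_ay)_0-1|\le2Nr,\quad \delta(L_ay)\le0.54\,r,\quad |(L_az)_0|\le2N\delta(z),\quad \delta(L_az)\le0.51\,\delta(z).
$$

It follows that $\psi_a(y)=L_ay/(L_ay)_0$ is $0.6$-Lipschitz and satisfies $\delta(\psi_a(y))\le0.6\,r$. Also, $\log|(L_ay)_0|$ is $3N$-Lipschitz.

*Step 2: an almost extremal function.* Define

$$
h_0(x)=\int_0^1\Big|\sum_jx_j\varphi(u+j)\Big|^pdu,\qquad h_{k+1}(x)=\tfrac12\big(h_k(L_0x)+h_k(L_1x)\big).
$$

Then $h_k(\lambda x)=|\lambda|^ph_k(x)$, and $h_k(\mathbf 1)=Z_k$ by (3.2).

On $Y$, the function $\log h_0$ is $2pN$-Lipschitz. Since

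$$
\log h_k(L_ay)=p\log|(L_ay)_0|+\log h_k(\psi_a(y)),
$$

induction shows that $\log h_k(y)$ and $\log h_k(L_ay)$ are $8pN$-Lipschitz for all $k$.

The ratios $Q_k=h_{k+1}/h_k$ satisfy

$$
Q_{k+1}(y)=\sum_a\theta_a(y)\,Q_k(\psi_a(y)),\qquad \theta_a(y)=\frac{h_k(L_ay)}{h_k(L_0y)+h_k(L_1y)} .
$$

The weights $\theta_a$ sum to one and are $4pN$-Lipschitz. Therefore

$$
\operatorname{Lip}Q_{k+1}\le(0.6+8pNr)\operatorname{Lip}Q_k\le\tfrac23\operatorname{Lip}Q_k.
$$

We have $\frac12\le Q_0\le2$ and $\operatorname{Lip}Q_0\le32pN$. Consequently, on $\mathcal C$,

$$
\tfrac12\le Q_k\le2,\qquad |Q_k-Z_{k+1}/Z_k|\le(2/3)^k. \tag{3.3}
$$

*Step 3: passage to $\tilde c$.* Take a sequence $f^{(0)}$ with $\|f^{(0)}-\mathbf 1\|\le\eta$. In case I take it real, let $P$ be the identity, and put $f^{(l+1)}=S_{\tilde c}f^{(l)}$. In case II put $(Pf)_j=\operatorname{Re}(\omega^jf_j)$, $(Df)_j=\omega^{-j}f_j$, and

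$$
f^{(l+1)}=S_c\big(\overline{f^{(l)}}+Df^{(l)}\big)+DS_\Delta Pf^{(l)}. \tag{3.4}
$$

In both cases $Pf^{(l+1)}=S_{\tilde c}Pf^{(l)}$. In case II this follows from $\omega^3=1$ and the identity $2\operatorname{Re}u\operatorname{Re}v=\operatorname{Re}(u\bar v+uv)$.

We claim that all windows of all $f^{(l)}$ lie in $\mathcal C$, and that, with an absolute constant,

$$
\big\|[f^{(l+1)}]_{2t+a}-L_a[f^{(l)}]_t\big\|=O(\eta)\,|f^{(l)}_t| . \tag{3.5}
$$

The windows of $f^{(0)}$ lie in $\mathcal C$. If $[f^{(l)}]_t\in\mathcal C$ and $C$ is large, then (3.5) and Step 1 give $[f^{(l+1)}]_{2t+a}\in\mathcal C$ and $|f^{(l+1)}_{2t+a}|\ge\frac12|f^{(l)}_t|$. So it suffices to prove (3.5) inductively. In case I it is immediate.

In case II we must bound $S_cDf^{(l)}$. By (3.1), $S_cDS_c\mathbf e_\xi$ is a sum of four exponentials with coefficients $\hat c(\zeta)\hat c(2\zeta+\frac13)$. Integration in $\xi$ shows that every matrix entry of $S_cDS_c$ has modulus at most $4\eta/N$. Each row has at most $2N$ nonzero entries, so $\|S_cDS_c\|\le8\eta$. Similarly $\|S_cD\mathbf 1\|=O(\eta)$, because $|\hat c(0)|\ge\frac12$. This settles $l=0$.

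For $l\ge1$, express $f^{(l)}$ by (3.4). The window $[S_cDf^{(l)}]_{2t+a}$ then has norm $O(\eta)\|[f^{(l-1)}]_{\lfloor t/2\rfloor}\|$, which is $O(\eta)|f_t^{(l)}|$ by induction. The claim follows.

The error in (3.5) changes $\log h_k$ by $O(pN\eta)$. By (3.3), the sums $\Sigma_l=2^{-l}\sum_{0\le t<2^l}h_k([f^{(l)}]_t)$ therefore satisfy

$$
|\Sigma_{l+1}/\Sigma_l-Z_{k+1}/Z_k|\le(2/3)^k+O(pN\eta).
$$

A window in $\mathcal C$ is nearly constant, so $\frac12|f_t^{(l)}|\le\|[Pf^{(l)}]_t\|\le2|f_t^{(l)}|$. Thus, up to factors bounded independently of $l$, $\Sigma_l$ is the mean of $\|Bx\|^p$ over all products $B$ of $l$ transition matrices of $\tilde c$, where $x=[Pf^{(0)}]_0$. The admissible vectors $x$ fill a set with nonempty interior in $\mathbb R^{2N}$, and so include a basis. Summing over that basis and taking $l$th roots completes the proof. □

## 4. Encoding a cover instance

We now prove Theorem 2.4. Let $\Omega=\{1,\dots,M\}$ and $\mathcal F^*=\mathcal F\cup\{\Omega\}$. The distance from a real number $x$ to $\mathbb Z$ is denoted by $\|x\|$.

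### 4.1. The frequencies

Choose integers $y_1,\dots,y_M\in[1,|\mathcal F^*|^2]$ such that the sums $y(A)=\sum_{i\in A}y_i$, $A\in\mathcal F^*$, are distinct. They can be chosen in turn, since each pair of sets whose largest differing element is $i$ excludes at most one value of $y_i$. Put

$$
g_i=2M(2Mi^2+i),\qquad J=3g_M .
$$

The $g_i$ form a Sidon set of the type used in [1]. Indeed, for $i\ne j$, the residue of $g_i-g_j$ modulo $J$ determines $i-j$ and $i^2-j^2$, and hence $(i,j)$.

For $A\in\mathcal F^*$ and $0\le u<J$, define

$$
x_{A,u}=\frac{|A|}{s}(1+16u)+16nJ\,y(A).
$$

Since $|A|/s\in\{1,n\}$, these numbers are distinct and congruent to $1$ modulo $16$. Let $H=7\max x_{A,u}$. Let $R$ be the least multiple of $3$ with $2^{R/3}\ge24H$, and put $B=2^R$ and $L=R(4J+1)$. Both $B$ and $L$ are polynomial in $M+|\mathcal F|$. Finally, let

$$
z_A=\big(5B^{3J}+3B^{2J}-7B^J-1\big)\sum_{u<J}x_{A,u}B^u+2\sum_{i\in A}B^{g_i}. \tag{4.1}
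$$

We use three properties of these integers.

(a) If $A_1,\dots,A_n\in\mathcal F$ partition $\Omega$, then $z_\Omega=\sum_tz_{A_t}$.

(b) $z_A\equiv2\sum_{i\in A}B^{g_i}\pmod{B^J-1}$.

(c) $z_A=\sum_{u<4J}d_{A,u}B^u$, where the signed digits $d_{A,u}$ are odd, $|d_{A,u}|\le H$, and $|d_{A,u}|$ determines the pair $(A,u)$.

For (c), note that the absolute values of the digits have the forms $x$, $x-2$, $7x$, $3x$, $5x$, with $x$ one of the $x_{A,u}$. These five forms have different residues modulo $16$. In particular, the $z_A$ are odd, and

$$
B^{4J-1}\le z_A\le2HB^{4J-1},\qquad z_A2^{-L}\le2HB^{-2}. \tag{4.2}
$$

Property (b) rules out unwanted relations between dilates of the frequencies.

**LEMMA 4.1.** *Let $n'\le n$, $A_t\in\mathcal F$, $\epsilon_t=\pm1$, and let the $l_t$ be nonnegative integers. If*

$$
\epsilon_02^{l_0}z_\Omega+\sum_{t=1}^{n'}\epsilon_t2^{l_t}z_{A_t}=0,
$$

*then $n'=n$, the sets $A_t$ partition $\Omega$, and $l_t=l_0$, $\epsilon_t=-\epsilon_0$ for all $t\ge1$.*

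*Proof.* Let $\Lambda=RJ$, and reduce modulo $2^\Lambda-1$. By (b), we obtain a vanishing sum of signed powers of $2$. Exactly $M$ terms come from $\Omega$, and $n's\le M$ come from the $A_t$. Place their exponents on the cycle $\mathbb Z/\Lambda\mathbb Z$, and split them into clusters at all gaps of length at least $R$. A cluster has length less than $2MR$, so it contains at most one term from $\Omega$.

Each cluster has sum zero. To see this, rotate the exponents so that the cluster runs from $0$ to some $e$. All exponents then lie in $[0,\Lambda-R]$. Since $B>4M$, the whole sum has modulus less than $2^\Lambda-1$, so it vanishes as an integer. The sum of the cluster is therefore divisible by $2^{e+R}$. Its modulus is at most $2M2^e$, so it is zero.

Thus every term from $\Omega$ has a companion in its cluster. Counting shows that $n'=n$ and that each term from $\Omega$ has exactly one companion. The companion must have the same exponent and the opposite sign, so $\epsilon_t=-\epsilon_0$. Since $|A_t|\ge2$, the Sidon property gives $l_t\equiv l_0\pmod\Lambda$. It follows that the $A_t$ partition $\Omega$.

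By (a), we now have $\sum_tz_{A_t}=z_\Omega=\sum_t2^{l_t-l_0}z_{A_t}$. By (4.2), $z_\Omega<2^\Lambda z_{A_t}$, so no $l_t$ exceeds $l_0$. The equality then forces $l_t=l_0$ for all $t$. □

A *node* is a point $\pm z_A2^{-i}\in\mathbb R/\mathbb Z$, with $A\in\mathcal F^*$ and $i\ge0$. Its *level* $i$ is determined by its denominator. The only node of level $0$ is $0$, and twice a node is a node. A node is *inner* if $1\le i\le L$, and it is a *gate* if $i=L$. By (4.2), the nodes that are not inner lie within $HB^{-2}$ of $0$.

The denominators of the nodes can be exponentially large. Property (c) keeps the inner nodes well separated nevertheless.

**LEMMA 4.2.** *If $v\ne v'$ are nodes and $v$ is inner, then $\|v-v'\|\ge B^{-3}/3$. For any two nodes, $\|v-v'+\frac13\|\ge B^{-3}/3$.*

*Proof.* The second assertion is clear if $v=v'$ or if neither node is inner. So it suffices to prove that $\|3(v-v')\|\ge B^{-3}$ when $v\ne v'$ and one of them is inner.

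Suppose first that neither level lies in $(R,L]$. Then each node is either a nonzero multiple of $1/B$ or within $HB^{-2}$ of zero, and at least one is of the first kind. The bound follows.

Otherwise we may assume that $v$ has level in $(R,L]$. By (c), $3(v-v')$ is a sum of terms $\pm3d\,2^{-e}$. The exponents $e$ belong to two progressions with difference $R$, one for each node. Choose the term of $v$ with $R<e\le2R$. Group it with the term of $v'$ whose exponent is within $R/3$ of $e$, if there is one.

Let $e^-\le e^+$ be the extreme exponents in the group, and write its sum as $I2^{-e^+}$, with $I\in\mathbb Z$. If $I=0$, then, because the digits are odd, the group has two cancelling terms with equal exponents. By (c) this gives $v=v'$. Hence $I\ne0$.

Every other exponent is at most $e^--R/3$ or at least $e^++R/3$. The terms of the second kind have total modulus at most $12H2^{-R/3}2^{-e^+}\le\frac122^{-e^+}$. Multiply by the integer $2^{e^--R/3}$. The terms of the first kind become integers, and all the remaining terms together have modulus less than $\frac12$. It follows that $\|3(v-v')\|\ge\frac122^{-e^+}\ge B^{-3}$. □

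### 4.2. The masks

Let $q$ exceed $n$, $|\mathcal F^*|$, $B$, $L$, and a sufficiently large absolute constant. This determines $q_0$. Set

$$
\gamma=2^{-q^2},\quad \tau=2^{-q^5},\quad \kappa=2^{-q^7},\quad K=q^8,\quad N=q^{16},\quad w=q^{-4}.
$$

Then $3w<B^{-3}/3$. The elementary bounds for $\cos x$ and $(\sin x)/x$ give

$$
\beta(\xi)\le2^{-K}\ \text{ if }\|\xi\|\ge w,\qquad \sum_{j:\,|\xi+j|\ge w}\hat\varphi(\xi+j)\le2^{-K}\ \text{ for all }\xi. \tag{4.3}
$$

Let $V$ be the set of nodes of levels $1,\dots,L+q$ that are not gates. Define

$$
\beta^\circ(\xi)=\beta(\xi)+\gamma\sum_{v\in V}\beta(\xi-v),\qquad 
u_A(j)=\hat\varphi(z_A2^{-j})\prod_{\substack{1\le i\le j\\ i\ne L}}\beta^\circ(z_A2^{-i})\quad(j\ge L).
$$

Since $\hat\varphi(2\xi)=\beta(\xi)\hat\varphi(\xi)$ and $\beta^\circ\ge\beta$, the sequence $u_A(j)$ is nondecreasing. Put $\pi_A=u_A(K+1)$. Every factor of $u_A(L+q)$ is at least $\gamma$, so $\pi_A\ge\gamma^{2q}$.

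Write $v_A=z_A2^{-L}$. Let $\tau_A=\tau$ for $A\in\mathcal F$, and let $\tau_\Omega=\kappa$. Define the mask $c$ by

$$
\hat c(\xi)=\beta^\circ(\xi)+\sum_{A\in\mathcal F^*}\frac{\tau_A}{\pi_A}\cdot
\begin{cases}\beta(\xi-v_A)+\beta(\xi+v_A)&\text{in case I},\\ \beta(\xi-v_A)&\text{in case II}.\end{cases}
\tag{4.4}
$$

Thus $\hat c(\xi)=\sum_va_v\beta(\xi-v)$ and $c_j=b_j\sum_va_v\mathbf e(jv)$, where $v$ runs over nodes and

$$
a_0=1,\qquad \sum_{v\ne0}|a_v|\le\Gamma:=4q^2\gamma . \tag{4.5}
$$

Take the real symmetric mask $(c_j)$ in case I, and $(2\operatorname{Re}(\omega^jc_j))$ in case II. Let $c'$ be a symmetric rational approximation of it, with entrywise error at most $2^{-3N}$. Define $c''$ in the same way, with $\kappa$ replaced by $0$. These computations take time $q^{O(1)}$.

The masks belong to the required classes. Indeed, $\frac12\in V$, so $\hat c\ge\gamma2^{-N}$. In case I we also have $c_j\ge b_j/2\ge4^{-N}$. In case II the real mask has the symbol $\hat c(\xi-\frac13)+\hat c(-\xi-\frac13)$. The rounding is too small to destroy any of these positivity properties.

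Proposition 3.1 applies to both masks, for all $p\le q$, with $\eta=4N2^{-K}$. To check condition (II), observe that by Lemma 4.2 the points $\xi$ and $2\xi+\frac13$ cannot both be within $w$ of a node, and use (4.3).

### 4.3. Proof of Theorem 2.4

Fix $p\in[1,q]$ and $k\in\{K,K+1\}$. We call a quantity *small* if its modulus is at most $q^{O(1)}\gamma$.

*Step 1: expansion into paths.* The symbol $\hat c$ is real-valued. Hence (3.1) and the Poisson summation formula give

$$
G_k(x)=\sum_{\nu\in\mathbb Z}\hat\varphi(\nu2^{-k})\prod_{l=1}^k\hat c\big((-1)^{k-l}\nu2^{-l}\big)\,\mathbf e(\nu x).
$$

Expand every factor $\hat c$. We call each resulting term a *path*. It is specified by a frequency $\nu$ and nodes $v_1,\dots,v_k$, and its weight is

$$
\hat\varphi(\nu2^{-k})\prod_{l=1}^ka_{(-1)^{k-l}v_l}\,\beta(\nu2^{-l}-v_l).
$$

A path is *regular* if $|\nu|2^{-k}<w$ and $\|\nu2^{-l}-v_l\|<w$ for all $l$.

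For the moment, regard $\kappa$ and $\tau$ in these weights as complex variables of modulus at most $\varrho=\gamma^{3q}$. Then (4.5) still holds. Sum the moduli of the weights by choosing successively $\nu$ modulo $2,4,\dots,2^k$, and finally $\nu$ itself. Since

$$
\beta(\xi)+\beta(\xi+\tfrac12)\le1,\qquad \sum_j\hat\varphi(\xi+j)\le1,
$$

the total is at most $(1+\Gamma)^k$. By (4.3), the same summation bounds the total for irregular paths by $O(K2^{-K})$.

Let $\Phi(x)$ be the sum of the regular paths. The path with $\nu=0$ and all $v_l=0$ has weight $1$, so $\Phi-1$ is small, even in the sum of the moduli of its Fourier coefficients.

*Step 2: structure of regular paths.* Given a regular path, put $v_0=v_{k+1}=0$. Then $\|2v_{l+1}-v_l\|<3w$ for $0\le l\le k$. By Lemma 4.2, $2v_{l+1}=v_l$ whenever either side is inner.

Following this identity forward and backward, we see that the inner nodes occur in disjoint complete *runs*

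$$
v_{l+i}=\epsilon z_A2^{-i},\qquad i=1,\dots,L,
$$

with $\epsilon=\pm1$. Each run ends at a gate and contributes one factor $\tau_A$ to the weight. We claim that

$$
\nu=\sum_{\text{runs}}\epsilon\,2^lz_A . \tag{4.6}
$$

Denote the right-hand side by $\nu'$, and consider $\nu'2^{-j}$ for $1\le j\le k$. The runs that have not yet begun at step $j$ contribute integers. A run containing step $j$ contributes $v_j$. The earlier runs contribute at most $2HB^{-2}$ in total. If no run contains step $j$, then $\|v_j\|\le HB^{-2}$.

In all cases $\|(\nu-\nu')2^{-j}\|<\frac12$. Since this holds for every $j\le k$, the integer $\nu-\nu'$ is divisible by $2^k$. Both $|\nu|$ and $|\nu'|$ are less than $2^{k-1}$, which proves (4.6).

*Step 3: the first nonzero term in $\kappa$.* The function

$$
\mathcal Z(\kappa,\tau)=\int_0^1\Phi(x)^{p/2}\,\Phi(-x)^{p/2}\,dx=\sum_{i,j\ge0}C_{ij}\kappa^i\tau^j
$$

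is holomorphic and bounded by $2$ for $|\kappa|,|\tau|\le\varrho$. Hence $|C_{ij}|\le2\varrho^{-i-j}$. For real parameters we have $\Phi(-x)=\overline{\Phi(x)}$, so $\mathcal Z$ differs from $Z_k$ by $O(qK2^{-K})$.

The regular paths without runs sum to a constant $\Phi_0$, with $\Phi_0-1$ small. Expand both powers in binomial series about $\Phi_0$. A product of paths survives integration only if its frequencies sum to zero. By (4.6) and Lemma 4.1,

$$
C_{1j}=0\qquad\text{for }j<n.
$$

In a term contributing to $C_{1n}$, the $n$ runs of sets in $\mathcal F$ form a partition of $\Omega$, and all $n+1$ runs have the same $l$. Runs on one path are disjoint, so *these runs lie on $n+1$ different paths*.

Fix $A$ and $0\le l\le k-L$. By (4.4), both signs $\epsilon$ are available in case I. In case II only $\epsilon=(-1)^{k-l-L}$ is available. For an available sign, consider all paths of frequency $\epsilon2^lz_A$ whose only gate is $v_{l+L}=\epsilon v_A$. Their total weight is

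$$
\tau_A\,\beta^\circ(0)^l\,u_A(k-l)/\pi_A .
$$

Discarding the irregular ones changes the coefficient of $\tau_A$ by $O(K2^{-K}/\varrho)$. Since $0\le u_A(k-l)/\pi_A\le1$, this coefficient equals $u_A(k-l)/\pi_A$ up to a small error.

Next we find the binomial factor for a fixed partition and a fixed $l$.

- In case I, $\Phi$ is even and the integrand is $\Phi^p$. There are two choices of the overall sign, so the factor is $2\binom p{n+1}(n+1)!=p\Theta$.
- In case II, all runs with this $l$ have the same sign. The sets of the partition must therefore come from one of the factors $\Phi(x)^{p/2}$, $\Phi(-x)^{p/2}$, and $\Omega$ from the other. The factor is $2\binom{p/2}nn!\cdot\frac p2=p\Theta$.

In both cases there is also the factor $\Phi_0^{p-n-1}$, which differs from $1$ by a small quantity. Define

$$
U(j)=\sum_{\mathcal P}\ \prod_{A\in\mathcal P\cup\{\Omega\}}\frac{u_A(j)}{\pi_A},
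$$

where $\mathcal P$ runs over the partitions of $\Omega$ into members of $\mathcal F$. Then $0\le U(j)\le E$ for $L\le j\le K+1$, and $U(K+1)=E$. Both $|\Theta|$ and $E$ are at most $q^{O(q)}$, while $\gamma=2^{-q^2}$. Therefore

$$
C_{1n}=p\Theta\sum_{j=L}^kU(j)+O(2^{-2q}).
$$

*Step 4: comparison of the two masks.* Return to the numerical values of $\kappa$ and $\tau$. Let $Z_k'$ and $Z_k''$ be the integrals $Z_k$ for the parameters $(\kappa,\tau)$ and $(0,\tau)$. By Step 3,

$$
Z_k'-Z_k''=C_{1n}\kappa\tau^n+O\big(\kappa\tau^{n+1}\varrho^{-n-2}+\kappa^2\varrho^{-2}+qK2^{-K}\big).
$$

Our choice of parameters makes the error $O(\kappa\tau^n2^{-2q})$.

The four integrals $Z'_K,Z'_{K+1},Z''_K,Z''_{K+1}$ differ from $1$ by small quantities. The sums of $U(j)$ thus cancel except for the last term:

$$
\frac{Z'_{K+1}}{Z'_K}-\frac{Z''_{K+1}}{Z''_K}
=\frac{(Z'_{K+1}-Z''_{K+1})-(Z'_K-Z''_K)\,Z''_{K+1}/Z''_K}{Z'_K}
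=\kappa\tau^n\big(p\Theta E+O(2^{-2q})\big).
$$

The error in Proposition 3.1 at $k=K$ is also $O(\kappa\tau^n2^{-2q})$. Hence the same estimate holds for $\rho_p(c')^p-\rho_p(c'')^p$. Both of these powers differ from $1$ by small quantities, so the mean value theorem gives

$$
\rho_p(c')-\rho_p(c'')=\kappa\tau^n\big(\Theta E+O(2^{-2q})\big).
$$

Since $\kappa\tau^n=2^{-q^7-nq^5}$, this proves (2.1). □

## 5. Application to refinable functions

Let $c$ be a real mask with $\hat c(0)=1$ and $\hat c(\frac12)\ne0$. Let $\phi$ be the compactly supported refinable function with symbol $\cos^{2j}(\pi\xi)\,\hat c(\xi)$. Its $L_p$-smoothness $s_p(\phi)$ is the supremum of the numbers $s$ for which $\phi$ belongs to the Besov space $B^s_{p,\infty}$. If $\phi$ is continuous and its integer shifts are stable, then

$$
s_p(\phi)=2j-\log_2\rho_p(c); \tag{5.1}
$$

see [18] and [3, section 5.8]. So our lower bound applies to every method of computing smoothness, whether or not it uses matrices.

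**COROLLARY 5.1.** *Fix a real $p\ge1$ that is not an even integer. Computing $s_p(\phi)$ from a rational mask, with an additive accuracy given in binary, is #P-hard. This holds even for continuous symmetric $\phi$ with stable shifts. If $p$ is not an integer, the mask may also be required to have positive coefficients.*

*Proof.* Rescale a mask $c\in\mathcal S$ so that $\hat c(0)=1$. Take the least $j$ with $2j>1+\log_2\|c\|_1$. It is polynomial in the size of the input. The standard estimate $\hat\phi(\xi)=O(|\xi|^{-2j+\log_2\|c\|_1})$ shows that $\phi$ is continuous.

The symbol of $\phi$ is positive on $(-\frac12,\frac12)$. Hence $\hat\phi$ has no zeros on $[-\frac12,\frac12]$, and the shifts of $\phi$ are stable. Multiplication of the symbol by $\cos^{2j}\pi\xi$ preserves the symmetry and the positivity of the coefficients. Now apply (5.1) and Theorem 2.2. □

For example, the Chaikin scheme is studied in [7] at $p=4$, where (1.2) applies, and at $p=3.5$, where only bounds are obtained. For long positive masks, the first computation takes polynomial time and the second is #P-hard.

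## 6. Conclusion

We have determined the exponents at which the $p$-radius can be computed to high precision in polynomial time, assuming that #P-hard problems cannot be solved in polynomial time. Among finite $p\ge1$, they are the even integers for real matrices and the integers for nonnegative matrices. The block Toeplitz structure of subdivision adds no further exponents. Under ETH, the exponent in the running time of the Kronecker formula is optimal up to a constant factor.

Our reductions use long masks and exponentially small errors. They do not exclude algorithms that are polynomial in $1/\varepsilon$, or fast algorithms in a fixed dimension. The masks we construct also do not generate orthonormal wavelets, which leaves the following question.

**OPEN QUESTION 1.** *For fixed $p$ not an even integer, is the $L_p$-smoothness of compactly supported orthonormal wavelets #P-hard to compute?*
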